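\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Two-Grid Sinkhorn: A Universal Linear Rate for\\ Entropic Optimal Transport on Arbitrary Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale solvers for entropic optimal transport (EOT), such as FlashSinkhorn~2, use a small problem on cells as a warm start, after which they converge at Sinkhorn's rate. We prove that alternating the two stages, with cells rebuilt from the current potentials, gives a rate that does not depend on the problem. One cycle, a Sinkhorn update followed by an EOT problem between the cells, multiplies the relative entropy to the optimal plan by at most $3/4$. This holds from every starting point, for arbitrary weighted point clouds in $\R^d$ and at every regularization $\eps$. For clouds of diameter $D\ge\sqrt\eps$ it takes $\cO((D/\sqrt\eps)^d)$ cells, whatever the number of points and the accuracy. Hence $\cO(\log(D^2/\eps\tau))$ updates on the points bring the plan within $\tau$ of the optimum, and the progress of a cycle certifies the remaining error. These updates can in turn be replaced by lifts against coarse records, so that the work is linear in the number of points and polylogarithmic in $1/\tau$. No fixed partition with fewer cells, in order of magnitude, has a uniform rate, and cells chosen from one cloud alone need nearly the square of this number.
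\end{abstract}

\section{Introduction}

Entropic optimal transport (EOT) is a standard way to compare large point clouds, and Sinkhorn's iteration is the standard way to solve it \citep{cuturi}. With streaming kernels \citep{fs1}, the running time is set by the number of updates on the points and the price of each. Multiscale solvers reduce both by solving first on cells and then skipping negligible pairs \citep{schmitzer,feydy}. FlashSinkhorn~2 (FS2) of \citet{fs2} carries this design to more than $10^8$ points on one GPU.

In these solvers the coarse problem only supplies a starting point. The fine updates that follow are Sinkhorn's, whose contraction factor can be exponentially close to one. In one experiment of \citet{fs2}, shortening the coarse stage raises their number from 15 to 1115. For elliptic equations the remedy is multigrid, which returns to the coarse level after every fine step and converges at a rate independent of the mesh. A theorem of this kind for EOT faces three obstacles. First, the dual objective is exponential, so a linearization describes it only when the potentials are within about $\eps$ of the optimum. Second, an arbitrary cloud has no density or connectivity from which to derive a Poincar\'e inequality. Third, the potentials have kinks. Two points much closer than $\sqrt\eps$ can be sent to opposite ends of the target, so cells chosen by distance merge points that need different corrections.

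We overcome these obstacles by grouping points whose rows of the current plan are close as probability distributions. Merging such rows preserves a fixed fraction of the entire dual gap, however large that gap is, and convexity limits the number of groups. Our contributions are:

\begin{itemize}
\item \textbf{A global two-grid theorem.} One Sinkhorn update and one coarse solve contract the error by $3/4$, or by any smaller constant at the price of more cells (Theorem~\ref{thm:main}). Nothing is assumed about the clouds, the weights, $\eps$ or the starting point. To our knowledge, no earlier multiscale Sinkhorn method has a proven rate independent of $\eps$.

\item \textbf{High accuracy from coarse solves and lifts.} The iteration can be run without any pass over all point pairs. Each cycle then costs one coarse solve and, up to logarithms, one lift (Theorem~\ref{thm:lift}).

\item \textbf{Lower bounds.} A fixed partition needs order $(D/\sqrt\eps)^d$ cells to give a uniform rate even locally. A partition that ignores the other cloud, as Morton cells do, needs nearly $(D^2/\eps)^d$ (Proposition~\ref{prop:lower}).
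\end{itemize}

\section{Background and Related Work}

\subsection{Entropic OT and Matrix Scaling}

Let $X=(x_i)_{i=1}^n$ and $Y=(y_j)_{j=1}^m$ be clouds in $\R^d$ with positive probability weights $a$ and $b$. Potentials $(f,g)$ induce the plan
\[
P_{ij}=a_ib_j\exp\big((f_i+g_j-\|x_i-y_j\|^2)/\eps\big),
\]
and the EOT solution $P^\star$ is the unique plan of this form with marginals $a$ and $b$. A Sinkhorn \emph{update} has two half-steps. The first changes $f$ to make the row sums $a$, and the second changes $g$ to make the column sums $b$. The length $\sqrt\eps$ is called the \emph{blur}, and we write
\[
\beta=1+2\diam(X)\diam(Y)/\eps .
\]
The constants $c_d$, $C_d$ and those in $\cO(\cdot)$ depend only on $d$. We count exact real operations, including $\exp$ and $\log$.

Fine and coarse problems are both instances of matrix scaling. A positive matrix $Q$ with target marginals $a,b$ has a unique rescaling $Q^\star=(Q_{ij}e^{u_i+v_j})$ with those marginals \citep{sinkhorn}. Define the \emph{gain} of a rescaling and the \emph{error} of $Q$ by
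\[
\cG_Q(u,v)=\langle a,u\rangle+\langle b,v\rangle-\log\sum_{ij}Q_{ij}e^{u_i+v_j},
\qquad
E(Q)=\max_{u,v}\cG_Q(u,v)=\sum_{ij}Q^\star_{ij}\log\frac{Q^\star_{ij}}{Q_{ij}} .
\]
If $Q^{u,v}$ denotes $(Q_{ij}e^{u_i+v_j})$ normalized to mass one, then
\begin{equation}
E(Q^{u,v})=E(Q)-\cG_Q(u,v),
\label{eq:gain}
\end{equation}
so successive gains add. For a plan of mass one, $E(P)=\KL(P^\star\|P)$ is the dual gap in units of $\eps$. Pinsker's inequality gives $\|P-P^\star\|_1\le\sqrt{2E(P)}$, and this distance bounds both marginal residuals.

Sinkhorn's iteration contracts by a factor $1-e^{-\cO(\beta)}$ \citep{franklin} and reaches residual $\tau$ in $\cO(\beta/\tau)$ updates, up to logarithms \citep{dvurechensky}. From a cold start, order $1/\eps$ updates are needed in general \citep{wang}. Rates of the form $1-\mathrm{poly}(\eps)$ are known when a marginal has a regular density \citep{chizat}.

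\subsection{Multiscale Sinkhorn and Multigrid}

\citet{schmitzer} and \citet{feydy} move from coarse to fine once. FS2 solves on the centroids of Morton cells and \emph{lifts} the result by a half-step of every point against the coarse records. Its Proposition~1 bounds the residual of the lift in terms of the cell radius times the diameter over $\eps$. It gives no bound on the number of fine updates that follow. \citet{maggioni} certifies multiscale plans for the unregularized cost, with a sufficient cell count that grows polynomially in the inverse accuracy. Domain decomposition converges linearly, with a worst-case rate that degenerates exponentially in $1/\eps$ \citep{bonafini}. For a recent analysis of annealing, see \citet{lipinski}.

Summing the current iterate over groups and solving the summed problem is classical for Markov chains \citep{koury}. For linear systems, \citet{napov} bound the two-grid rate by a quality measure that is checked on each group separately. Our admissibility condition plays this role for a nonlinear problem. The global theory of subspace correction \citep{tai} requires uniform convexity and smoothness, which the EOT dual lacks.

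\subsection{Additional Related Work}

Box-constrained Newton methods have a logarithmic dependence on $1/\tau$, but their iteration bound is linear in $\beta$ \citep{cohen}. Flow methods reach high accuracy in time $(nm)^{1+o(1)}$ \citep{chen}. The Nystr\"om method of \citet{altschuler} is linear in $n+m$, with a rank of order $\beta^d$ up to logarithms. In fixed dimension, \citet{huang} evaluate softmax attention, the operation behind a half-step, in subquadratic time at any temperature. The last two lower the price of an update and leave the number of updates unchanged.

Our proofs adapt three known tools. Lemma~\ref{lem:rh} is a reverse hypercontractive inequality in the sense of \citet{borell} and \citet{mossel}. Our cells are shrunken regions of \citet{macbeath}. Their packing bound is known for convex bodies \citep{bronnimann,arya}, and we prove the version for convex functions that we need. Theorem~\ref{thm:lift} expands the kernel in each cell, as the fast Gauss transform does \citep{greengard}.

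\section{Two-Grid Sinkhorn: Algorithm and Analysis}
\label{sec:method}

Algorithm~\ref{alg:cycle} changes the coarse stage of FS2 in two ways. The coarse matrix is the current plan summed over cells, so $P^\star$ is a fixed point and there is no centroid error (Section~\ref{sec:coarse}). The cells follow the current potentials, so they become thin across kinks (Section~\ref{sec:cells}). Line~6 is an EOT problem between the cell masses $a_I=\sum_{i\in I}a_i$ and $b_J=\sum_{j\in J}b_j$, with cost $-\eps\log(P^c_{IJ}/a_Ib_J)$. All proofs for this section are collected in Appendix~\ref{app:proofs}.

\begin{algorithm}[t]
\caption{One two-grid cycle. Admissible cells are defined in \eqref{eq:admissible} and built in Appendix~\ref{app:cells}.}
\label{alg:cycle}
\begin{algorithmic}[1]
\REQUIRE potentials $(f,g)$, an even integer $\alpha\ge2$, a coarse tolerance $\zeta\ge0$
\STATE update $f$ by a Sinkhorn half-step
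\STATE group the rows of the plan into $\alpha$-admissible cells $I$
\STATE update $g$ by a Sinkhorn half-step, and call the new plan $P$
\STATE group the columns of the matrix $(\sum_{i\in I}P_{ij})_{I,j}$ into $\alpha$-admissible cells $J$
\STATE form $P^c_{IJ}=\sum_{i\in I,j\in J}P_{ij}$, with target marginals $(a_I)$ and $(b_J)$
\STATE find $(U,V)$ with $\cG_{P^c}(U,V)\ge E(P^c)-\zeta$ and $\sum_{IJ}P^c_{IJ}e^{U_I+V_J}=1$
\RETURN $f_i+\eps U_I$ for $i\in I$, and $g_j+\eps V_J$ for $j\in J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let the clouds, the weights and $\eps>0$ be arbitrary, and let $P$ be any plan of mass one induced by potentials. One cycle uses at most $K=C_d\,\alpha^d\beta^{d/2}$ cells per cloud and returns a plan $P^+$ with
\begin{equation}
\KL(P^\star\|P^+)\le\Big(\frac2\alpha-\frac1{\alpha^2}\Big)\KL(P^\star\|P)+\zeta .
\label{eq:main}
\end{equation}
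Outside the coarse solve it takes $\cO(nm+(n+m)K\log2\beta)$ operations.
\end{theorem}

The factor is $3/4$ for $\alpha=2$. With a larger budget of $K$ cells it is $\cO(\sqrt\beta\,K^{-1/d})$, the ratio of the nominal cell width to the blur. Because the factor is known, it also yields a stopping rule.

\begin{corollary}
\label{cor:count}
Let $\alpha=2$, $0<\tau<1$ and $L=\log(8\beta/\tau^2)$.
\textup{(i)} From the plan $P^0_{ij}\propto a_ib_j\exp(2(x_i-x_1)^\top(y_j-y_1)/\eps)$, at most $\lceil4L\rceil$ cycles with $\zeta=\tau^2/16$ give $\|P-P^\star\|_1\le\tau$.
\textup{(ii)} If a cycle from a plan of mass one raises $\langle a,f\rangle+\langle b,g\rangle$ by $\eps\Delta$, then $\|P^+-P^\star\|_1\le\sqrt{6\Delta+8\zeta}$.
\end{corollary}

The certificate in (ii) is deterministic and costs $\cO(n+m)$ once the coarse solver has certified $\zeta$. It bounds the distance to the optimal plan, and therefore also the residual that FS2 estimates by sampling.

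\subsection{Coarse Corrections}
\label{sec:coarse}

For positive probability vectors $p,p'$ and $z=p/p'-1$, define
\[
\chi_\alpha(p\|p')=\sum_jp'(j)\big[(1+|z_j|)^\alpha-1-\alpha|z_j|\big]
=\sum_{l=2}^{\alpha}\binom\alpha l\sum_jp'(j)|z_j|^l .
\]
This is convex in $p$, and $\chi_2$ is the $\chi^2$-divergence. Let $p_i$ be row $i$ of a positive matrix, normalized to sum one. A set $I$ of rows is \emph{$\alpha$-admissible} if
\begin{equation}
\chi_\alpha(p_{i'}\|p_i)\le\alpha/4\qquad\text{for all }i,i'\in I,
\label{eq:admissible}
\end{equation}
and the same definition applies to columns. For Gaussian rows proportional to $e^{-\|x_i-y\|^2/\eps}$ and $\alpha=2$, it allows cells of diameter $0.45\sqrt\eps$.

\begin{theorem}
\label{thm:merge}
Let $Q$ be any positive matrix with row sums $a$. Let $\bar Q$ be obtained by summing its rows over $\alpha$-admissible cells, with row targets $a_I$. Then, for every column target $b$,
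\[
(1-1/\alpha)\,E(Q)\le E(\bar Q)\le E(Q).
\]
\end{theorem}

The proof, in Appendix~\ref{app:merge}, averages the optimal correction over each cell and shrinks it by the factor $1-1/\alpha$. Reverse hypercontractivity shows that the result creates no mass, so its gain is at least the same fraction of the optimal gain. The objective is never linearized, and no geometry is used. Two applications of Theorem~\ref{thm:merge} give \eqref{eq:main}, which therefore holds for every cost matrix.

\subsection{Cells from the Current Potentials}
\label{sec:cells}

Geometry enters only through the number of cells. For squared Euclidean cost the normalized rows form an exponential family in $x_i$, and second differences of its convex log-partition function control \eqref{eq:admissible}.

\begin{proposition}
\label{prop:cells}
Let $\kappa_1,\dots,\kappa_m:\R^d\to\R$ be convex and $\beta$-Lipschitz with $\beta\ge1$. Put $\phi=\log\sum_je^{\kappa_j}$ and $p_x(j)=e^{\kappa_j(x)-\phi(x)}$. Any $n$ points of the unit ball can be split into at most $C_d\,\alpha^d\beta^{d/2}$ cells whose rows $p_x$ are $\alpha$-admissible. Each cell is found with $\cO(\log2\beta)$ evaluations of $\phi$ and $\cO(n+\log2\beta)$ other operations.
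\end{proposition}

Appendix~\ref{app:cells} cuts out the cells by sheared boxes on which $\phi$ is nearly affine. Each box accounts for a fixed volume of nearly tight pairs $(x,y)\in\R^{2d}$, and all such pairs have volume $\cO(\beta^{d/2})$. Since the $\kappa_j$ need only be convex, Theorem~\ref{thm:main} also covers the squared distance $c$ of the periodic unit box, with $\beta=1+C_d/\eps$. There $\|x\|^2-c(x,y)$ is a maximum of $3^d$ affine functions of $x$.

\subsection{Cycles Without Fine Updates}

\citet{fs2} need a fine stage because their coarse records stay fixed. With records rebuilt in every cycle, and $\cO(L^d)$ of them per cell, coarse solves and lifts reach any accuracy.

\begin{theorem}
\label{thm:lift}
Let $0<\tau<1$ and $L=\log(8\beta/\tau^2)$. A deterministic algorithm finds potentials with $\|P-P^\star\|_1\le\tau$ using $\lceil4L\rceil$ coarse solves, each on $\cO(\beta^{d/2})$ cells per cloud with $\zeta=\tau^2/1000$, and $\cO\big((n+m)\beta^{d/2}L^{3d+1}\big)$ other operations.
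\end{theorem}

A small error in the current plan is not enough here, because the coarse correction can amplify negligible entries exponentially. Appendix~\ref{app:lift} therefore builds records that bound the summed plan from above, entry by entry, and still satisfy Theorem~\ref{thm:merge} up to $\cO(\zeta)$. The size of the coarse problems is bounded independently of $n$, $m$ and $\tau$, and high-accuracy solvers for explicit matrices apply to them \citep{cohen,chen}.

\section{Lower Bounds}
\label{sec:lower}

We now ask whether fewer or simpler cells would do. Run Algorithm~\ref{alg:cycle} with fixed cells and an exact coarse solve, and let $\varrho$ be the upper limit of $E(P^+)/E(P)$ as $P\to P^\star$ through plans of mass one.

\begin{proposition}
\label{prop:lower}
Let $k\ge2$, and let $X$ be the grid $\{0,1/k,\dots,1-1/k\}^d$ of $N=k^d$ points with uniform weights. Fix any partition of $X$ into fewer than $N$ cells.
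\textup{(i)} If $Y=X$ with uniform weights, then $\varrho\ge1-C_d\,e^{-1/(k^2\eps)}$.
\textup{(ii)} For some weighted two-point target in $[0,1]^d$, $\varrho\ge1-4Ne^{-1/(k\eps)}$.
Both bounds hold for every choice of target cells.
\end{proposition}

Appendix~\ref{app:lower} contains the proof. Given a budget of $K$ cells, take $k=\lfloor K^{1/d}\rfloor+1$, and note that $\beta$ is of order $1/\eps$ for $\eps\le1$. By (i), a uniform rate needs $K=\Omega(\beta^{d/2})$, even for cells designed with knowledge of $P^\star$. This order is attained, because the cells of Proposition~\ref{prop:cells} satisfy \eqref{eq:admissible} strictly, so those built at $P^\star$ remain admissible near it. By (ii), cells chosen without regard to the other cloud need $K=\Omega((\beta/\log\beta)^d)$. This is attained up to the logarithm, because source cells of diameter $\eps/(4\diam Y)$ are $2$-admissible at all potentials. Adapting the cells to the potentials thus takes the square root of their number.

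\section{Conclusion and Limitations}

We proved that a two-grid Sinkhorn cycle converges globally at a universal linear rate on arbitrary point clouds. Its coarse problem has a bounded number of cells per blur volume of the domain. The number of updates on the points is logarithmic in both $1/\eps$ and $1/\tau$, and lifts can replace these updates.

The coarse problem may still be ill-conditioned, and we count its solution separately. It is guaranteed to be smaller than the fine problem only when the blur exceeds the mean interparticle distance by a sufficient factor. Proposition~\ref{prop:lower}(i) shows that fixed cells cannot avoid this restriction, but our lower bounds do not cover every rule that adapts the cells to the iterate. The constant $C_d$ from our proof is large, the analysis assumes exact arithmetic, and we report no experiments.

\subsection*{AI use statement}
This paper was written by an AI model. Its proofs have not been checked by a proof assistant.

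\appendix

\section{Proofs for Section~\ref{sec:method}}
\label{app:proofs}

Throughout, $\lambda=1-1/\alpha$, so that $1/\lambda$ and $\alpha$ are conjugate exponents.

\subsection{Proof of Theorem~\ref{thm:merge}}
\label{app:merge}

\begin{lemma}
\label{lem:rh}
Let $(p_i)_{i\in I}$ be $\alpha$-admissible and let $\bar p=\sum_i\theta_ip_i$ be a convex combination. For every $v\in\R^m$,
\[
\log\langle\bar p,e^{\lambda v}\rangle\le\lambda\sum_i\theta_i\log\langle p_i,e^{v}\rangle .
\]
\end{lemma}

\begin{proof}
Adding a constant to $v$ changes both sides equally, so assume that $w=e^{\lambda v}$ satisfies $\langle\bar p,w\rangle=1$. Put
\[
\mu_i=\langle p_i,w\rangle,\qquad N_i=\|w\|_{L^{1/\lambda}(p_i)}=\langle p_i,e^v\rangle^\lambda .
\]
Then $\sum_i\theta_i\mu_i=1$, and we must show that $\sum_i\theta_i\log N_i\ge0$.

Let $p$ be any convex combination of the rows, and let $z=p/p_i-1$. Convexity gives $\chi_\alpha(p\|p_i)\le\alpha/4$. Since $\alpha$ is even and $\langle p_i,z\rangle=0$, the binomial theorem gives, for $|t|\le1$,
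\[
\|1+tz\|_{L^\alpha(p_i)}^\alpha\le1+t^2\chi_\alpha(p\|p_i)\le(1+t^2/4)^\alpha .
\]
By H\"older's inequality,
\begin{equation}
(1-t)\mu_i+t\langle p,w\rangle=\langle p_i,w(1+tz)\rangle\le(1+t^2/4)\,N_i .
\label{eq:holder}
\end{equation}

Suppose first that $\mu_{i'}\ge5/4$ for some $i'$. Then \eqref{eq:holder} with $p=p_{i'}$ and $t=1$ gives $N_i\ge1$ for every $i$, which suffices.

Otherwise take $p=\bar p$ and $t=1-\mu_i\in(-1/4,1)$. Then \eqref{eq:holder} reads $1-t+t^2\le(1+t^2/4)N_i$. The derivative of $(1-t+t^2)e^t$ is $t(1+t)e^t$, so
\[
(1-t+t^2)e^t=1+t^2\int_0^1s(1+st)e^{st}\,ds\ge1+\frac{t^2}{2}\Big(\frac34\Big)^2\ge1+\frac{t^2}4 .
\]
Hence $\log N_i\ge-t=\mu_i-1$, and the $\theta$-average of the right side is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
The function $\cG_{\bar Q}$ is the restriction of $\cG_Q$ to vectors $u$ that are constant on cells, so $E(\bar Q)\le E(Q)$. Write $Q_{ij}=a_ip_i(j)$ and $Q^\star_{ij}=Q_{ij}e^{u_i+v_j}$. Then $u_i=-\log\langle p_i,e^v\rangle$ and $E(Q)=\langle a,u\rangle+\langle b,v\rangle$. Put $U_I=\sum_{i\in I}a_iu_i/a_I$. Lemma~\ref{lem:rh} with $\theta_i=a_i/a_I$ gives
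\begin{equation}
\sum_j\bar Q_{Ij}\,e^{\lambda(U_I+v_j)}\le a_I .
\label{eq:nomass}
\end{equation}
The sum over $I$ is at most one, so
\[
\cG_{\bar Q}(\lambda U,\lambda v)\ge\lambda\sum_Ia_IU_I+\lambda\langle b,v\rangle=\lambda E(Q).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cells}}
\label{app:cells}

Write $|\cdot|$ for volume. Let $\Phi(x)=\phi(x)+\beta\|x\|^2$ and
\[
\Delta_c(v)=\Phi(c+v)+\Phi(c-v)-2\Phi(c),\qquad M(c)=\{v:\Delta_c(v)\le1/2\}.
\]
The function $\Delta_c$ is even and convex, and $2\beta\|v\|^2\le\Delta_c(v)\le2\beta\|v\|+2\beta\|v\|^2$. So $M(c)$ is a symmetric convex body between the centered balls of radii $1/(8\beta)$ and $1/2$.

\textbf{Admissibility.} We claim that any $x,x'\in c+\frac1{12\alpha}M(c)$ satisfy
\begin{equation}
\chi_\alpha(p_x\|p_{x'})\le\sqrt2-1<\alpha/4 .
\label{eq:close}
\end{equation}
Take a subgradient $\bar y$ of $\phi$ at $c$ and set $h(\xi)=\phi(c+\xi)-\phi(c)-\bar y^\top\xi\ge0$. Since $h(\xi)+h(-\xi)\le\Delta_c(\xi)$ and $h(0)=0$, convexity gives $h\le t/2$ on $tM(c)$ for $0\le t\le1$. Write $A=4\alpha$, $x=c+\xi$, $x'=c+\xi'$ and $\ell=p_x/p_{x'}$. For $s=\pm A$, which lies outside $[0,1]$, convexity gives $s\kappa_j(x)+(1-s)\kappa_j(x')\le\kappa_j(sx+(1-s)x')$. Therefore
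\[
\log\langle p_{x'},\ell^s\rangle\le h\big(s\xi+(1-s)\xi'\big)-sh(\xi)-(1-s)h(\xi')\le\frac12+A\cdot\frac1{6A}<\log2 .
\]
Here we used $\xi,\xi'\in\frac1{3A}M(c)$ and $|s|+|1-s|\le3A$. Thus $\max(\ell,1/\ell)^{4\alpha}$ has $p_{x'}$-mean at most $4$. By Jensen's inequality, $\max(\ell,1/\ell)^\alpha$ has mean at most $\sqrt2$. Since $1+|\ell-1|\le\max(\ell,1/\ell)$, this proves \eqref{eq:close}.

\textbf{Construction.} We first find a centered parallelepiped $B(c)$ with
\[
B(c)\subseteq M(c)\subseteq5d\,B(c).
\]
Keep a basis of vectors in $M(c)$, initially $e_l/(8\beta)$, and use coordinates in this basis, so that $M(c)$ contains the $\ell_1$ unit ball. Test the $\cO(1)$ points of $\frac1d\mathbb Z^d$ whose maximum norm lies in $[2,3]$. If one of them is in $M(c)$, substitute it for the basis vector of its largest coordinate. This at least doubles the absolute determinant of the basis, so it happens at most $d\log_2(8\beta)$ times.

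When no test succeeds, $M(c)\subseteq[-5,5]^d$. Otherwise $M(c)$ would contain a point $z$ of maximum norm $5$, hence the $\ell_1$ ball of radius $1/2$ about $z/2$, hence the point of $\frac1d\mathbb Z^d$ nearest to $z/2$, which was tested. We take $B(c)=[-1/d,1/d]^d$.

Now repeatedly pick an unassigned point $c$, and make a cell of all unassigned points in $c+\frac1{12\alpha}B(c)$. The cells are admissible by \eqref{eq:close} and have the stated cost. It remains to count them.

\textbf{Nearby regions are comparable.} If $x\in c+\frac12M(c)$, then
\begin{equation}
\tfrac13M(c)\subseteq M(x)\subseteq2M(c).
\label{eq:comparable}
\end{equation}
To see this, let $G(v)=\Phi(c+v)-\Phi(c)-y_0^\top v\ge0$ for a subgradient $y_0$ of $\Phi$ at $c$, and let $w=x-c$. For $v\in\frac12M(c)$,
\[
\Delta_x(v)\le G(w+v)+G(w-v)\le G(2w)+\tfrac12\Delta_c(2v)\le\tfrac34 ,
\]
so $\frac23v\in M(x)$. For $v\in M(x)$, adding the two inequalities $G(\pm v/2)\le\frac12G(w\pm v)+\frac12G(-w)$ gives $\Delta_c(v/2)\le\frac12\Delta_x(v)+\Delta_c(w)\le\frac12$.

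Put $r=1/(420d\alpha)$. The sets $c+rM(c)$ of the chosen centers are disjoint. Indeed, suppose those of $c$ and of a later center $c'$ share a point $x$. Then \eqref{eq:comparable} gives $M(c')\subseteq3M(x)\subseteq6M(c)$. So $c'-c\in7rM(c)\subseteq\frac1{12\alpha}B(c)$, and $c'$ would already have been assigned.

\textbf{Counting.} Consider the compact convex sets
\[
S(x)=\{y:\ \Phi(z)\ge\Phi(x)+y^\top(z-x)-1\ \text{ for all }z\}.
\]
We show that $|S(x)|\ge c_d/|M(x)|$. Define $G$ and $y_0$ as above, now at the point $x$. A boundary point $v$ of $M(x)$ has $G(v)+G(-v)=1/2$, and after a change of sign $G(v)\ge1/4$. Then $G(tv)+1/4\ge t/4$ for all real $t$. By the Hahn--Banach theorem there is a vector $y$ with $y^\top v=1/4$ and $y^\top z\le G(z)+1/4$ for all $z$. Both $y_0$ and $y_0+y$ lie in $S(x)$. So the support function of the symmetric set $S(x)-S(x)$ is at least $1/4$ on the boundary of $M(x)$. In terms of polar bodies,
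\[
S(x)-S(x)\supseteq\tfrac14M(x)^\circ\supseteq\tfrac1{20d}B(x)^\circ .
\]
A centered parallelepiped has $|B||B^\circ|=4^d/d!$, and every convex body has $|S-S|\le\binom{2d}{d}|S|$ \citep{rogers}. Since $|B(x)|\le|M(x)|$, the claim follows. With \eqref{eq:comparable} it gives, for every center $c$,
\[
\int_{c+rM(c)}|S(x)|\,dx\ge c_d\,(r/2)^d .
\]

These domains are disjoint and lie in $\{\|x\|\le2\}$. If $\|x\|\le2$ and $y\in S(x)$ is nonzero, the choice $z=x+y/\|y\|$ gives $\|y\|\le1+\beta+5\beta\le7\beta$. For fixed $y$, the condition $y\in S(x)$ says that $x$ minimizes $z\mapsto\Phi(z)-y^\top z$ to within $1$. By strong convexity this confines $x$ to a ball of radius $\beta^{-1/2}$. Fubini's theorem gives
\[
\int_{\|x\|\le2}|S(x)|\,dx\le C_d\,\beta^d\beta^{-d/2},
\]
so there are at most $C_d\,\alpha^d\beta^{d/2}$ centers. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:count}}
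\label{app:main}

\textbf{Normalization.} If a diameter is zero, one Sinkhorn update solves the problem and one cell per cloud is admissible. Otherwise replace $x_i$ by $(x_i-x_1)/\diam(X)$ and $y_j$ by $2\diam(X)(y_j-y_1)/\eps$. Then $\|x_i\|\le1$, $\|y_j\|\le\beta$, and the plans are exactly the matrices $\rho_i\omega_je^{x_i^\top y_j}$ with positive $\rho$ and $\omega$.

\textbf{Cells and cost.} For line~2, apply Proposition~\ref{prop:cells} with $\kappa_j(x)=\log\omega_j+x^\top y_j$. For line~4, apply it to the points $y_j/\beta$ with $\kappa_I(y)=\log\sum_{i\in I}\rho_ie^{\beta x_i^\top y}$. These functions are convex and $\beta$-Lipschitz, and an evaluation of $\phi$ costs $\cO(m)$ or $\cO(n)$. Lines 1, 3 and 5 cost $\cO(nm)$.

\textbf{Contraction.} Let $Q$ and $R$ be the plans after lines 1 and 3, and let bars denote sums over source cells. The gain of a half-step is the relative entropy of the target marginal with respect to the current one, so $E(Q)\le E(P)$. The matrices $Q$ and $\bar Q$ have the same column sums. The second half-step therefore has the same gain $\gamma\ge0$ for both, and \eqref{eq:gain} gives
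\[
E(R)=E(Q)-\gamma,\qquad E(\bar R)=E(\bar Q)-\gamma\ge\lambda E(Q)-\gamma,
\]
where the inequality is Theorem~\ref{thm:merge}. The matrix $\bar R$ has column sums $b$, so Theorem~\ref{thm:merge} for its transpose gives $E(P^c)\ge\lambda E(\bar R)$. The correction $(U,V)$ has the same gain for $R$ as for $P^c$. Hence
\[
E(P^+)\le E(R)-E(P^c)+\zeta\le(1-\lambda^2)E(Q)-(1-\lambda)\gamma+\zeta,
\]
which implies \eqref{eq:main}.

\textbf{The corollary.} Jensen's inequality under $a\otimes b$ gives $E(P^0)\le\KL(a\otimes b\|P^0)\le2\beta$. Since $(3/4)^4<1/e$, the error after $\lceil4L\rceil$ cycles is at most $2\beta e^{-L}+4\zeta=\tau^2/2$. For (ii), \eqref{eq:gain} gives $E(P)=E(P^+)+\Delta$, so \eqref{eq:main} yields $E(P^+)\le3\Delta+4\zeta$. Pinsker's inequality completes both parts. \qed

\subsection{Proof of Theorem~\ref{thm:lift}}
\label{app:lift}

Use the normalization of Appendix~\ref{app:main}. The algorithm stores the column factors $\omega$, initially $\omega=b$. They determine rows $p_x(j)=\omega_je^{x^\top y_j-\phi(x)}$ and a plan $Q_{ij}=a_ip_{x_i}(j)$, which is never formed. We construct new factors whose plan $Q^+$ satisfies
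\begin{equation}
E(Q^+)\le\tfrac34E(Q)+13\zeta .
\label{eq:robust}
\end{equation}

\textbf{Expansion in a cell.} Build the source cells with $\alpha=4$. A cell $I$ with center $c$ then consists of points $x_i=c+\xi_i$ with $\xi_i\in\frac1{48}B(c)$. Let $q_I$ be the average of $p_{c+z}$ over the $2^d$ corners $z$ of $\frac1{24}B(c)$. By \eqref{eq:close} with $\alpha=2$, the cell is $2$-admissible and $\chi_2(q_I\|p_{x_i})\le1/2$ for $i\in I$.

With $\bar y=\nabla\phi(c)$ and $h$ as in Appendix~\ref{app:cells}, put
\[
F_j(\xi)=p_c(j)\,e^{\xi^\top(y_j-\bar y)}=e^{h(\xi)}p_{c+\xi}(j),
\]
and let $\pi_j$ be its Taylor polynomial of degree $k=\lceil d+1+\log_2(1/\zeta)\rceil$. The remainder of $e^t$ at this degree is at most $2^{-k}e^{2|t|}$. Also $2|\xi_i^\top(y_j-\bar y)|\le z^\top(y_j-\bar y)$ for some corner $z$, and $e^{h(z)}\le2$. Hence
\begin{equation}
|F_j(\xi_i)-\pi_j(\xi_i)|\le2^{-k}\sum_zF_j(z)\le\zeta\,q_I(j).
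\label{eq:taylor}
\end{equation}
Let $\pi=\sum_j\pi_j$. Summing \eqref{eq:taylor} shows that $\pi(\xi_i)$ is within $\zeta$ of $e^{h(\xi_i)}\ge1$. With $\sigma_i=a_i/\pi(\xi_i)$, the plan $\tilde Q_{ij}=\sigma_iF_j(\xi_i)$ therefore has explicitly known potentials and satisfies
\begin{equation}
Q/(1+\zeta)\le\tilde Q\le Q/(1-\zeta)\qquad\text{entrywise}.
\label{eq:tilde}
\end{equation}

\textbf{Records.} By Carath\'eodory's theorem there are weights $\sigma'_i\ge0$, supported on at most $N=\binom{k+d}{d}$ points of $I$, with the same moments in $\xi_i$ up to degree $k$ as the $\sigma_i$. Since $\sum_{i\in I}\sigma_i\le\frac32a_I$, \eqref{eq:taylor} shows that $\sum_{i\in I}\sigma'_iF_j(\xi_i)$ is within $3\zeta a_Iq_I(j)$ of $\sum_{i\in I}\tilde Q_{ij}$. Define
\[
\hat Q_{Ij}=(1+\zeta)\Big(\sum_{i\in I}\sigma'_iF_j(\xi_i)+3\zeta a_Iq_I(j)\Big).
\]
By \eqref{eq:tilde} and $\zeta\le1/3$,
\begin{equation}
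\bar Q_{Ij}\le\hat Q_{Ij}\le(1+3\zeta)\bar Q_{Ij}+8\zeta a_Iq_I(j).
\label{eq:sandwich}
\end{equation}

\textbf{Contraction.} Take $u,v,U$ from the proof of Theorem~\ref{thm:merge}, and in each cell choose $i$ with $u_i\ge U_I$. The Cauchy--Schwarz inequality gives
\[
\langle q_I,e^{v/2}\rangle\le\big(1+\chi_2(q_I\|p_{x_i})\big)^{1/2}e^{-u_i/2}\le\tfrac54e^{-U_I/2}.
\]
With \eqref{eq:nomass} and \eqref{eq:sandwich}, this yields $\sum_{I,j}\hat Q_{Ij}e^{(U_I+v_j)/2}\le1+13\zeta$. Hence $E(\hat Q)\ge\frac12E(Q)-13\zeta$.

Now run lines 3--6 of Algorithm~\ref{alg:cycle} on $\hat Q$ with $\alpha=2$. For fixed $I$, the ratio $\hat Q_{Ij}/\omega_j$ is a nonnegative combination of at most $N+2^d$ functions $e^{x^\top y_j}$ with $\|x\|\le2$. Its logarithm is convex and $2$-Lipschitz in $y_j$, so Proposition~\ref{prop:cells} supplies $\cO(\beta^{d/2})$ target cells. The mass of $\hat Q$ is at most $1+11\zeta$, so the half-step has gain $\gamma\ge-11\zeta$. By Theorem~\ref{thm:merge}, the combined rescaling $(U',v')$ of these lines satisfies
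\[
\cG_{\hat Q}(U',v')\ge\gamma+\tfrac12\big(E(\hat Q)-\gamma\big)-\zeta\ge\tfrac14E(Q)-13\zeta .
\]
Because $\bar Q\le\hat Q$, the same rescaling has at least this gain for $Q$. Set $\omega^+=\omega e^{v'}$. Its plan $Q^+$ is obtained from $Q^{U',v'}$ by a row half-step, which does not increase the error. This proves \eqref{eq:robust}.

After $\lceil4L\rceil$ cycles, $E(Q)\le\tau^2/4+52\zeta\le0.31\tau^2$. We build the source cells once more and return the potentials of $\tilde Q$. By \eqref{eq:tilde} and Pinsker's inequality, $\|\tilde Q-P^\star\|_1\le2\zeta+0.79\tau\le\tau$.

\textbf{Operation count.} Let $K_x,K_y=\cO(\beta^{d/2})$ be the cell counts, and note that $N=\cO(L^d)$ and $K_y\le m$. In one cycle the source cells cost $\cO(K_x(n+mL))$. The polynomials $\pi$ and the matrix $\hat Q$ cost $\cO(K_xmN)$. The weights $\sigma$ and $\sigma'$ cost $\cO(nN^3)$, since each step of Carath\'eodory's elimination finds a linear dependence among $N+1$ vectors and removes a point. The target cells cost $\cO(K_y(m+K_xNL))$. Each term is $\cO((n+m)\beta^{d/2}L^{3d})$, and there are $\cO(L)$ cycles. \qed

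\section{Proof for Section~\ref{sec:lower}}
\label{app:lower}

\textbf{Linearization.} Let $H\subseteq L^2(P^\star)$ be the space of functions $u_i+v_j$. Let $\mathcal U$, $\mathcal V$ and $\mathcal W$ be its subspaces of functions $u_i$, $v_j$ and $U_I+V_J$. A plan proportional to $P^\star e^{w}$, with $w\in H$ of mean zero, has error
\[
\log\langle P^\star,e^w\rangle=\tfrac12\|w\|^2+o(\|w\|^2).
\]
The three steps of a cycle minimize this smooth, strictly convex function along $\mathcal U$, $\mathcal V$ and $\mathcal W$, modulo constants. By the implicit function theorem, their derivatives at $w=0$ are the orthogonal projections onto the complements of these subspaces in $H$. So every nonzero $w\in H$ of mean zero gives
\[
\varrho\ge\|\Pi_{\mathcal W^\perp}\Pi_{\mathcal V^\perp}\Pi_{\mathcal U^\perp}w\|^2/\|w\|^2 .
\]

\textbf{Part (i).} The matrix $T=NP^\star$ is doubly stochastic, and it is symmetric by uniqueness. Hence
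\[
T_{ij}=\sqrt{T_{ii}T_{jj}}\,e^{-\|x_i-x_j\|^2/\eps}\le e^{-\|x_i-x_j\|^2/\eps}.
\]
Put $s=1/(k^2\eps)$ and $\gamma=\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-s\|z\|^2}$. For $s\ge1$ we have $\gamma\le C_de^{-s}$, so after enlarging $C_d$ the claim is trivial unless $s\ge1$ and $\gamma<1/2$. In that case Gershgorin's theorem places the eigenvalues of $T$ in $[1-2\gamma,1]$.

The space $\mathcal V^\perp$ has dimension $N-1$. It consists of the functions $u_i-(Tu)_j$, whose squared norm is $\langle u,(I-T^2)u\rangle/N$. On it, $\Pi_{\mathcal V^\perp}\Pi_{\mathcal U^\perp}$ replaces $u$ by $T^2u$. This is a bijection that multiplies squared norms by at least $(1-2\gamma)^4$. With $K_x<N$ source cells, orthogonality to $\mathcal W$ imposes at most $K_x-1<N-1$ linear conditions on $\mathcal V^\perp$. So some nonzero $w\in\mathcal V^\perp$ has an image that the coarse step leaves unchanged, and $\varrho\ge1-8\gamma$.

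\textbf{Part (ii).} Some cell $I$ contains two points, which differ in some coordinate $l$. Choose a value $t$ between their $l$th coordinates and halfway between two consecutive grid values. Let the targets be $y_-=0$ and $y_+=e_l$, and put
\[
\eta_i=\big(1+e^{-2(x_{il}-t)/\eps}\big)^{-1},\qquad P^\star_{i+}=\eta_i/N,\qquad P^\star_{i-}=(1-\eta_i)/N .
\]
This plan is induced by potentials, so it is optimal when $b$ is its column marginal. The function $w_{ij}=\mathbf 1\{j=+\}-\eta_i$ lies in $\mathcal U^\perp$. Since $|x_{il}-t|\ge1/(2k)$,
\[
\|w\|^2=\frac1N\sum_i\eta_i(1-\eta_i)\le e^{-1/(k\eps)} .
\]
The linearized cycle maps $w$ into $w+\mathcal V+\mathcal W$. For any element $w'=U+v$ of $\mathcal V+\mathcal W$, we have $\langle w,w'\rangle=(v_+-v_-)\|w\|^2$. The cell $I$ has an entry of at least $1/(2N)$ in each column, so
\[
\|w'\|^2\ge\frac{(U_I+v_+)^2+(U_I+v_-)^2}{2N}\ge\frac{(v_+-v_-)^2}{4N}.
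\]
The projection of $w$ onto $\mathcal V+\mathcal W$ therefore has squared norm at most $4N\|w\|^4$, and $\varrho\ge1-4N\|w\|^2\ge1-4Ne^{-1/(k\eps)}$. \qed

\end{document}
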